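\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,indentfirst}
\usepackage{hyperref}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\Z{\mathbb Z}
\def\Q{\mathbb Q}
\def\FF{\mathbb F}
\def\B{\mathcal B}
\def\F{\mathcal F}
\def\M{\mathcal M}
\def\OO{\mathcal O}
\def\m{\mathfrak m}
\def\Id{\mathbf 1}
\def\vol{{\rm vol}}
\def\Hw{{\rm (H)}}
\def\Hs{{\rm (H$^{\circ}$)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{convention}[theorem]{Convention}

\begin{document}
\title{Sharp bounds for the propagation of neutrices\\ in non-singular flexible systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
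\maketitle

\begin{abstract}
Gaussian elimination attaches to a flexible system an increasing sequence of neutrices, the error terms of its solution. We relate them to the neutrices of the right-hand side and the singular values of the coefficient matrix, for real non-singular matrices of standard order and non-zero bounded neutrices. The types of the neutrices are conserved. Their sizes obey finitely many inequalities, which refine Horn's inequalities and depend on how the types are interleaved. These bounds are sharp: all singular values satisfying them are approximated by actual systems, within any factor exceeding the indeterminacy of the sizes. For multiples of $\pounds$ and $\oslash$, the counterparts of $O(\cdot)$ and $o(\cdot)$, we give an exact criterion. Unlike in Horn's problem, the set of possible singular values need not be logarithmically convex.
\end{abstract}

\section{Introduction}

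We consider linear systems in which every equation carries its own error term, and ask which error terms the solution can have. Errors are represented by \emph{neutrices}, the convex additive groups of nonstandard real numbers. The basic examples are the group $\pounds$ of limited numbers and the group $\oslash$ of infinitesimals, which take the place of $O(1)$ and $o(1)$. A linear system of inclusions with such error terms is known as a \emph{flexible system} \cite{Jus}.

Tran and Van den Berg \cite{TB} proved that Gaussian elimination brings a flexible system into a row-echelon form with increasing neutrices $C_1\subseteq\dots\subseteq C_n$ at the right-hand side. These neutrices measure the thickness of the solution set in $n$ independent directions. They are produced by the algorithm, and much less is known about them beforehand. Cramer's rule and Gauss--Jordan elimination were analysed in \cite{Jus} and \cite{TJB} for systems whose right-hand side has one common neutrix. For unequal neutrices $B_1\subseteq\dots\subseteq B_n$, the robustness theorem of \cite{TB} rests on the estimate $C_n\subseteq B_n$, valid for a reduced real matrix whose determinant is not an absorber of $B_n$.

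Our Main Theorem shows how far such estimates can be improved when the coefficient matrix is real and non-singular, with given singular values $s_1\geq\dots\geq s_n$, and the neutrices are non-zero and bounded. Say that two neutrices have the same \emph{type} if one is a real multiple of the other. Each type occurs equally often among the $B_i$ and the $C_j$, and this defines a permutation $\pi$. We obtain a finite system of multiplicative inequalities, depending on $\pi$, between the singular values and the sizes of the neutrices. Conversely, we approximate every solution of these inequalities by a flexible system having exactly the prescribed neutrices. The precision is limited only by the precision with which the neutrices have a size. When all neutrices are multiples of $\pounds$ or $\oslash$ we obtain a necessary and sufficient condition, with no approximation.

The types have a strong effect. If $\pi$ is the identity, the inequalities are those of Horn. If $\pi$ reverses the order, they determine the order of magnitude of every singular value. For $n=4$ we give multiples of $\pounds$ and $\oslash$ for which two sequences of singular values occur, while their geometric mean does not. So the exact answer cannot be a single system of multiplicative inequalities.

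The proof first uses elimination to reduce the question to triangular matrices with prescribed diagonal and prescribed bounds below it. To construct these matrices we pass to formal Laurent series, and find a lattice fixed by the successive action of three filtrations. Two of the filtrations are in special position, and this position records $\pi$.

The closest earlier results concern one type only. If all neutrices are multiples of $\pounds$, the question is that of the singular values, or invariant factors, of a product of matrices. It is answered by Horn's inequalities, through the work of Klyachko \cite{Kly1}, \cite{Kly2} and Knutson and Tao \cite{KT}; see the survey \cite{Fulton}, and \cite{AW} for real-valued valuations. Lattices also serve to track precision in $p$-adic linear algebra \cite{CRV}, where again there is only one type. For neutrices, Van den Berg \cite{Berg} proved that a neutrix in $\R^n$ splits into scalar neutrices along orthogonal directions. The conservation of types is an instance of the Krull--Schmidt property for direct sums of ideals of a valuation domain \cite{FS}. What we add are the inequalities depending on $\pi$, their sharpness, and the exact criterion.

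Several ingredients of the proof come from elsewhere. Deriving inequalities from a subspace in an intersection of Schubert varieties is the classical method of Hersch and Zwahlen, see \cite{Fulton}. Kapovich, Leeb and Millson \cite{KLM} construct polygons in buildings from semistable configurations by means of a fixed point. Our Lemma \ref{lemfix} is a lattice form of their principle, and an analogue of Laffaille's theorem on strongly divisible lattices \cite{Laf}, which Fontaine and Rapoport \cite{FR} combined with a generic flag. Pairs of flags in special position also underlie the refined Littlewood--Richardson coefficients of \cite{KRV}; we use no representation theory.

We do not determine an irredundant list of inequalities. For neutrices other than multiples of $\pounds$ and $\oslash$, we do not decide which boundary points of the region defined by the inequalities are attained.

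Section \ref{secprel} introduces types, sizes and the inequalities. The Main Theorem is stated in Section \ref{secmain}, together with explicit special cases. Section \ref{secred} carries out the reduction to triangular matrices, and Section \ref{sectri} determines their singular values. These results are combined in Section \ref{secproof}. The example of non-convexity is given in Section \ref{secconv}.

\section{Preliminaries}\label{secprel}

\subsection{Scalar neutrices, types and sizes}

As in \cite{TB}, the framework is the nonstandard set theory $HST$ \cite{KR}. For the calculus of neutrices see \cite{DB}. A neutrix $A$ is a module over $\pounds$, so $xA\supseteq A$ whenever $x$ is not infinitesimal. We call $A$ \emph{proper} if $A\neq\{0\}$ and $A\neq\R$.

\begin{convention}
The integer $n\geq1$ is standard, and $[n]=\{1,\dots,n\}$. A vector $B=(B_1,\dots,B_n)$ of neutrices always has proper components, and is identified with the subset $B_1e_1\oplus\dots\oplus B_ne_n$ of $\R^n$. It is \emph{increasing} if $B_1\subseteq\dots\subseteq B_n$.
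\end{convention}

\begin{definition}
Two proper neutrices $A,A'$ have the same \emph{type} if $A'=aA$ for some real $a>0$.
\end{definition}

To compare neutrices with real numbers, we must decide which factors to disregard.

\begin{definition}
A \emph{scale} is a convex subring $\OO\neq\R$ of $\R$ containing $1$. Its maximal ideal is $\m=\{0\}\cup\{x\neq0\mid 1/x\notin\OO\}$. For $y\neq0$ we write $x\preceq y$ if $x/y\in\OO$, $x\prec y$ if $x/y\in\m$, and $x\asymp y$ if $x/y$ is a unit of $\OO$. A real number $a>0$ is a \emph{size} of the neutrix $A$ if
\[
a\m\subseteq A\subseteq a\OO .
\]
\end{definition}

The smallest scale is $\OO=\pounds$, with $\m=\oslash$. Its neutrices of size $a$ are $a\oslash$ and $a\pounds$. Any standard finite family of proper neutrices has sizes on a common scale. Indeed, take $\omega>0$ unlimited such that all members contain $1/\omega$ and none contains $\omega$. Let $\OO$ consist of the $x$ with $|x|\leq\omega^{q}$ for all standard $q>0$. Then a member $A$ has size $\omega^{\alpha}$, where $\alpha$ is the supremum, within the standard reals, of the standard $q$ with $\omega^q\in A$.

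From here on a scale $\OO$ is fixed.

\begin{lemma}\label{lemsize}
Let $A,A'$ have sizes $a,a'$. If $xA'\subseteq A$, then $x\preceq a/a'$. If $xA'=A$, then $x\asymp a/a'$.
\end{lemma}

\begin{proof}
The number $y=|x|a'/a$ satisfies $y\m\subseteq\OO$. If $y\notin\OO$, then $\sqrt y\notin\OO$. So $1/\sqrt y\in\m$ and $\sqrt y\in y\m\subseteq\OO$, a contradiction. For the second statement apply the first to $x$ and $1/x$.
\end{proof}

In particular the sizes of an increasing vector $C$ satisfy $c_1\preceq\dots\preceq c_n$.

\subsection{Matrices and flexible systems}

\begin{notation}
For a positive vector $b$ and $I\subseteq[n]$ we put $b_I=\prod_{i\in I}b_i$, and $D_b$ is the diagonal matrix with diagonal $b$. For a permutation $u$ we put $b\circ u=(b_{u(1)},\dots,b_{u(n)})$, and likewise for vectors of neutrices. The singular values of $P$ are $\sigma_1(P)\geq\dots\geq\sigma_n(P)$, and $\sigma(P)\asymp s$ means that $\sigma_k(P)\asymp s_k$ for all $k$. The identity matrix is $\Id$, and $L\equiv\Id$ means that $L-\Id$ has entries in $\m$. A \emph{unitriangular} matrix is a lower triangular matrix with all diagonal entries equal to $1$.
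\end{notation}

If $U,U'\in GL_n(\OO)$, these matrices and their inverses have norm in $\OO$. Hence for non-singular $P$
\begin{equation}\label{forinv}
\sigma(UPU')\asymp\sigma(P).
\end{equation}
Let $\delta_r(P)$ be the largest absolute value of a minor of order $r$. The product $\sigma_1(P)\cdots\sigma_r(P)$ is the norm of the exterior power $\wedge^rP$, so
\begin{equation}\label{forminor}
\sigma(P)\asymp s\iff \delta_r(P)\asymp s_1\cdots s_r\ \text{ for }1\leq r\leq n.
\end{equation}

Let $P$ be a real non-singular matrix and $\B=a+B$, where $a\in\R^n$ and $B$ is a vector of neutrices. The flexible system $P|\B$ is the inclusion $Px\in\B$. Its solution is $P^{-1}a+P^{-1}B$.

\begin{definition}
An increasing vector $C$ is the vector of \emph{error terms} of the solution of $P|\B$ if $P^{-1}B=UC$ for some $U\in GL_n(\pounds)$.
\end{definition}

By the Main Theorem of \cite{TB} we have $P^{-1}B=H^{-1}Q^{-1}C$. Here $H$ is a permutation matrix, $Q$ is upper triangular with unit diagonal and entries at most $1$ in absolute value, and $C$ is increasing. Since $H^{-1}Q^{-1}\in GL_n(\pounds)$, the error terms are the neutrices of the increasing row-echelon form.

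They are uniquely determined by $N=P^{-1}B$. Consider the set of $x\in\R$ for which there is a subspace of dimension $n-j+1$ all of whose unit vectors $v$ satisfy $xv\in N$. This set does not change when $N$ is replaced by $U^{-1}N=C$. It then contains $C_j$, as the span of $e_j,\dots,e_n$ shows. It is contained in $C_j$, because every subspace of this dimension contains a unit vector of the span of $e_1,\dots,e_j$.

\begin{definition}
Let $B,C$ be increasing and $s_1\geq\dots\geq s_n>0$. The triple $(B,C,s)$ is \emph{realizable} if there is a real matrix $P$ with singular values $s_1,\dots,s_n$ such that the solution of $P|B$ has error terms $C$.
\end{definition}

\begin{lemma}\label{lemreal}
The triple $(B,C,s)$ is realizable if and only if there is a matrix $P$ such that $PC=B$ and all ratios $\sigma_k(P)/s_k$ are appreciable.
\end{lemma}

\begin{proof}
If $P^{-1}B=UC$ with $U\in GL_n(\pounds)$, then $PUC=B$, and \eqref{forinv} applies with the scale $\pounds$. Conversely, write $P=O_1D_{\sigma(P)}O_2$ with $O_1,O_2$ orthogonal, and put $P'=O_1D_sO_2$. Then $U=(P')^{-1}P\in GL_n(\pounds)$ and $(P')^{-1}B=UC$.
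\end{proof}

\subsection{Admissible pairs}

We identify a matroid on $[n]$ with its set of bases. For a subspace $S$ of dimension $r$ of an $n$-dimensional coordinate space, $\M(S)$ denotes the matroid formed by the $r$-element sets $I\subseteq[n]$ at which the Pl\"ucker coordinate of $S$ is non-zero. A \emph{flag} is a chain of subspaces $E_1\subset\dots\subset E_n$ with $\dim E_k=k$.

\begin{definition}
Let $\M$ be a matroid of rank $r\geq1$ on $[n]$, and $K=\{k_1<\dots<k_r\}\subseteq[n]$. The pair $(\M,K)$ is \emph{admissible} if for every flag $(E_k)$ of $\C^n$ there is an $r$-dimensional subspace $S\subseteq\C^n$ with
\begin{equation}\label{foradm}
\M(S)\subseteq\M,\qquad \dim(S\cap E_{k_h})\geq h\quad(1\leq h\leq r).
\end{equation}
\end{definition}

The admissible pairs form a standard finite list, which depends only on $n$.

\begin{definition}
Let $b,c,s$ be positive vectors with $s_1\geq\dots\geq s_n$. The triple $(b,c,s)$ satisfies \Hw\ if
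\begin{equation}\label{fordet}
s_{[n]}\asymp b_{[n]}/c_{[n]}
\end{equation}
and, for every admissible pair $(\M,K)$,
\begin{equation}\label{forH}
s_K\preceq\frac{\max_{I\in\M}b_I}{\min_{J\in\M}c_J}.
\end{equation}
It satisfies \Hs\ if, in addition, \eqref{forH} holds with $\prec$ whenever there is no $I\in\M$ such that $b_I/c_I$ is $\asymp$ to its right-hand side.
\end{definition}

So \Hs\ allows the two sides of \eqref{forH} to be of the same order only if one base attains both the maximum and the minimum, up to $\asymp$. Both conditions depend on which $b_i$ is paired with which $c_j$. The relevant pairings are the following.

\begin{definition}
Let $B,C$ be increasing, and suppose that each type occurs equally often in $B$ and in $C$. The \emph{matching} is the unique permutation $\pi$ such that $B_{\pi(j)}$ and $C_j$ have the same type for all $j$, and $\pi(i)<\pi(j)$ whenever $i<j$ and $C_i,C_j$ have the same type.
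\end{definition}

\begin{definition}\label{defcomp}
Let $B,C$ be increasing, with all components of the type of $\pounds$ or $\oslash$. Let $X$ and $Y$ be the sets of indices at which $B$ and $C$, respectively, have the type of $\pounds$. A permutation $u$ is \emph{compatible} if there is a bijection $\varphi:Y\to u^{-1}(X)$ such that for all $y\in Y$
\[
\varphi(y)\leq y\quad\text{and}\quad u(\varphi(y))\geq u(y).
\]
\end{definition}

The matching is compatible, with $\varphi$ the identity.

\section{Main Theorem, explicit bounds}\label{secmain}

The first two parts of the Main Theorem give restrictions on the error terms. The next two show that these restrictions are sharp, and the last gives the exact answer for multiples of $\pounds$ and $\oslash$.

\begin{theorem}[Main Theorem]\label{main}
Let $B,C$ be increasing vectors of $n$ proper neutrices, with sizes $b,c$ on the scale $\OO$. Let $s_1\geq\dots\geq s_n>0$.
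\begin{enumerate}
\item\label{p1} If $(B,C,s)$ is realizable, each type occurs equally often in $B$ and in $C$. In the remaining parts we assume that the types agree in this way, and $\pi$ denotes the matching.
\item\label{p2} If $(B,C,s)$ is realizable, then $(b\circ\pi,c,s)$ satisfies \Hw.
\item\label{p3} If $(b\circ\pi,c,s)$ satisfies \Hw, then for every positive $\eta\notin\OO$ there is a realizable triple $(B,C,s')$ with $1/\eta<s'_k/s_k<\eta$ for all $k$.
\item\label{p4} If $(b\circ\pi,c,s)$ satisfies \Hs, there is a realizable triple $(B,C,s')$ with $s'_k\asymp s_k$ for all $k$.
\item\label{p5} Let $\OO=\pounds$, so that all components of $B$ and $C$ are multiples of $\pounds$ or $\oslash$. Then $(B,C,s)$ is realizable if and only if $(b\circ u,c,s)$ satisfies \Hs\ for some compatible permutation $u$.
\end{enumerate}
\end{theorem}

For fixed $B$ and $C$, the conditions \Hw\ are linear in the logarithms of the singular values, and so describe a polytope of orders of magnitude. Parts \ref{p2} and \ref{p3} say that the orders of magnitude which occur form a dense subset of this polytope. For $\OO=\pounds$, the number $\eta$ may be any positive unlimited number.

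\begin{remark}
Suppose that $\pi$ is the identity, so that $b\circ\pi$ and $c$ both increase. Compare subsets of $[n]$ termwise, after ordering their elements. A matroid has a largest base $I$ and a smallest base $J$, and \eqref{forH} reads $s_Kc_J\preceq b_I$. We may enlarge $\M$ to the matroid of all sets between $J$ and $I$. Then \eqref{foradm} is an intersection of three Schubert varieties, two of them for opposite flags, and admissibility means that the product of their classes is non-zero. These are Horn's inequalities in Klyachko's form \cite{Fulton}.
\end{remark}

The simplest inequalities can be written down for all $n$.

\begin{proposition}\label{propexp}
Let $(b,c,s)$ satisfy \Hw, and let $J\subseteq[n]$ have $d\geq1$ elements. Then
\begin{equation}\label{forweyl}
s_{n+1-d}\preceq\frac{\max_{j\in J}b_j}{\min_{j\in J}c_j},\qquad
s_d\succeq\frac{\min_{j\in J}b_j}{\max_{j\in J}c_j},
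\end{equation}
\begin{equation}\label{forlid}
s_{n+1-d}\cdots s_n\preceq b_J/c_J\preceq s_1\cdots s_d.
\end{equation}
For $n\leq3$, condition \Hw\ is equivalent to \eqref{fordet} together with \eqref{forweyl} for all $J$.
\end{proposition}

\begin{proof}
We may assume $n\geq2$. The span of the $e_j$ with $j\in J$ has a line in common with $E_{n+1-d}$. So the matroid of the singletons of $J$ is admissible with $K=\{n+1-d\}$, which gives the first inequality of \eqref{forweyl}. Some non-zero linear form in the variables $x_j$, $j\in J$, vanishes on $E_{d-1}$. Its kernel shows that the matroid $\{[n]\setminus\{j\}\mid j\in J\}$ is admissible with $K=[n]\setminus\{d\}$. By \eqref{fordet} this gives the second inequality.

The span of the $e_j$ with $j\in J$ satisfies \eqref{foradm} for $\M=\{J\}$ and $K=\{n+1-d,\dots,n\}$. This is the lower bound in \eqref{forlid}. The upper bound follows from \eqref{fordet} and the lower bound for the complement of $J$.

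For $n\leq3$ the rank is $1$, $n-1$ or $n$, and rank $n$ is covered by \eqref{fordet}. All matroids of rank $1$ and $n-1$ were listed above. A generic flag shows that $K=\{k\}$ requires $k\geq n+1-d$, and that $K=[n]\setminus\{k\}$ requires $k\leq d$. The corresponding inequalities follow from \eqref{forweyl}.
\end{proof}

Suppose that $(B,C,s)$ is realizable and $\pi(j)=n+1-j$ for all $j$. Applying \eqref{forweyl} to $b\circ\pi$, with $J=\{1,\dots,k\}$ and $J=\{k,\dots,n\}$, we find $s_k\asymp b_{n+1-k}/c_k$. So in this case the polytope is a point.

In the examples $\OO=\pounds$ and $\omega>0$ is unlimited.

\begin{example}
Let $B=(\pounds,\omega\oslash)$ and $s=(1,\omega^{-3})$. We list all possible error terms. By \eqref{fordet} we have $c_1c_2\asymp\omega^4$. In Definition \ref{defcomp} we have $X=\{1\}$. If $Y=\{1\}$, only the identity is compatible, and \Hs\ amounts to $1\preceq c_1\prec\omega$. If $Y=\{2\}$, only the transposition is compatible, and \Hs\ amounts to $c_1\asymp\omega$. Hence the possibilities are
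\[
C=\Big(a\pounds,\frac{\omega^4}{a}\oslash\Big)\ \text{ with }1\preceq a\prec\omega,
\qquad\text{and}\qquad C=(\omega\oslash,\omega^3\pounds).
\]
Matrices as in Lemma \ref{lemreal} are
\[
\begin{pmatrix}1/a&0\\1&a/\omega^3\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}0&\omega^{-3}\\1&0\end{pmatrix}.
\]
The smallest error term can be $\sqrt\omega\,\pounds$, but not $\sqrt\omega\,\oslash$. The vector $C=(\omega\pounds,\omega^3\oslash)$ satisfies \Hw\ and does not occur, so the factor $\eta$ in Part \ref{p3} is needed.
\end{example}

\begin{example}
Let $B=(\pounds,\omega\oslash,\omega^2\pounds)$ and $C=(\oslash,\omega\pounds,\omega^2\pounds)$. The two vectors have the same sizes, and $\pi$ interchanges $1$ and $2$. By Proposition \ref{propexp}, condition \Hw\ becomes
\[
s_1s_2s_3\asymp1,\qquad \omega\preceq s_1\preceq\omega^2,\qquad \omega^{-2}\preceq s_3\preceq\omega^{-1}.
\]
Horn's inequalities for these sizes would also allow $s=(1,1,1)$. The exchange of two types forces $s_1/s_3\succeq\omega^2$.
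\end{example}

\section{Reduction to triangular form}\label{secred}

We eliminate in such a way that each pivot links an error term to the smallest unused neutrix of its type at the right-hand side. This is how the matching enters.

\begin{proposition}\label{propred}
Let $B,C$ be increasing and $PC=B$. Then each type occurs equally often in $B$ and in $C$. Moreover there are $Z,U\in GL_n(\pounds)$ such that $T=ZPU=(t_{ij})$ is lower triangular and, with $\pi$ the matching,
\begin{equation}\label{fortri}
t_{jj}C_j=B_{\pi(j)},\qquad t_{ij}C_j\subseteq B_{\pi(i)}\quad(i>j).
\end{equation}
Conversely, a lower triangular matrix satisfying \eqref{fortri} maps $C$ onto $B\circ\pi$.
\end{proposition}

\begin{proof}
The matrix $P=(p_{ij})$ is non-singular because $B$ spans $\R^n$. Write $P^{-1}=(q_{ji})$. Then $p_{ij}C_j\subseteq B_i$ and $q_{ji}B_i\subseteq C_j$ for all $i,j$. Since $\sum_iq_{1i}p_{i1}=1$, there is an $i$ with $|q_{1i}p_{i1}|\geq1/n$. Then
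\[
B_i\subseteq p_{i1}q_{1i}B_i\subseteq p_{i1}C_1\subseteq B_i,
\]
so $B_i=p_{i1}C_1$ has the type of $C_1$.

Let $h$ be the least index such that $B_h$ has this type, and write $B_h=aB_i$ with $0<a\leq1$. Suppose that $p_{h1}C_1\neq B_h$. Then $h\neq i$ and $p_{h1}/(ap_{i1})$ is infinitesimal. We add $a$ times row $i$ to row $h$. This operation belongs to $GL_n(\pounds)$ and maps $B$ onto itself, and afterwards $p_{h1}C_1=B_h$. In either case we now move row $h$, together with its neutrix, to the top. Thus $p_{11}C_1=B_h$.

If $|p_{1j}|>|p_{11}|$, then
\[
B_h=p_{11}C_1\subseteq p_{1j}C_1\subseteq p_{1j}C_j\subseteq B_h .
\]
So $C_j=C_1$ and $p_{1j}C_1=B_h$, and interchanging columns $1$ and $j$ preserves all our assumptions. Hence we may suppose that the numbers $m_j=p_{1j}/p_{11}$ satisfy $|m_j|\leq1$. They also satisfy $m_jC_j\subseteq C_1$. Subtracting $m_j$ times column $1$ from column $j$, for $j\geq2$, is therefore a multiplication on the right by an element of $GL_n(\pounds)$ which maps $C$ onto itself.

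The first row is now $(p_{11},0,\dots,0)$. So the vectors of $C$ with first coordinate zero are mapped exactly onto the vectors of the right-hand side with first coordinate zero. This means that the lower right block of order $n-1$ maps $(C_2,\dots,C_n)$ onto the vector $B$ with $B_h$ deleted. Operations on the last $n-1$ rows and columns leave the first row unchanged. By External induction the types agree, and we reach a lower triangular matrix. By the choice of $h$ at each step, the neutrix of row $j$ is $B_{\pi(j)}$. This proves \eqref{fortri}.

Conversely, \eqref{fortri} implies $TC\subseteq B\circ\pi$. If $Tx\in B\circ\pi$, forward substitution gives $x_1\in C_1,\dots,x_n\in C_n$.
\end{proof}

\section{Singular values of triangular matrices}\label{sectri}

After division by the sizes, the matrices of Proposition \ref{propred} have entries in $\OO$ and units on the diagonal. Theorem \ref{thetri} describes the singular values that arise from such matrices. No ordering of $b$ is assumed.

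\begin{theorem}\label{thetri}
Let $b,c,s$ be positive vectors with $c_1\preceq\dots\preceq c_n$ and $s_1\geq\dots\geq s_n$.
\begin{enumerate}
\item\label{t1} The triple $(b,c,s)$ satisfies \Hw\ if and only if $\sigma(D_bLD_c^{-1})\asymp s$ for some unitriangular matrix $L$ with entries in $\OO$.
\item\label{t2} It satisfies \Hs\ if and only if such a matrix can be chosen with $L\equiv\Id$.
\end{enumerate}
\end{theorem}

Part \ref{t1} is proved in Subsections \ref{subnec}--\ref{subsuf}, and Part \ref{t2} in Subsection \ref{substrict}.

\subsection{Necessity of the inequalities}\label{subnec}

\begin{proof}[Proof of Theorem \ref{thetri}.\ref{t1}, necessity of \Hw]
Let $T=D_bLD_c^{-1}$. We may assume that $s=\sigma(T)$. Formula \eqref{fordet} follows by taking determinants.

Let $g_1,\dots,g_n$ be orthonormal left singular vectors of $T$ for $s_1,\dots,s_n$, and let $E_k$ be the complex span of $g_1,\dots,g_k$. Given an admissible pair $(\M,K)$, choose $S$ as in \eqref{foradm}. It has a basis $v_1,\dots,v_r$ with $v_h\in E_{k_h}$. Put $y=v_1\wedge\dots\wedge v_r$, and use the Hermitian norm on $\wedge^r\C^n$. The vector $y$ is a combination of products $g_{l_1}\wedge\dots\wedge g_{l_r}$ with $l_h\leq k_h$ for all $h$. Hence
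\begin{equation}\label{forup}
\|(\wedge^rT^{-1})y\|\leq\|y\|/s_K.
\end{equation}

Next we use $T^{-1}=D_cL^{-1}D_b^{-1}$. The non-zero coordinates of $y$ are indexed by members of $\M$. The same holds for $z=(\wedge^rD_b^{-1})y$, and $\|z\|\geq\|y\|/\max_{I\in\M}b_I$. Put $z'=(\wedge^rL^{-1})z$. Since $L\in GL_n(\OO)$, we have $\|z'\|\asymp\|z\|$. Since $L^{-1}$ is lower triangular, each non-zero coordinate of $z'$ is indexed by a set $J'$ obtained from some $J\in\M$ by weakly increasing its elements. Then $c_{J'}\succeq c_J$, so
\begin{equation}\label{forlow}
\|(\wedge^rT^{-1})y\|=\|(\wedge^rD_c)z'\|\succeq\frac{\min_{J\in\M}c_J}{\max_{I\in\M}b_I}\,\|y\|.
\end{equation}
Together, \eqref{forup} and \eqref{forlow} give \eqref{forH}.
\end{proof}

\subsection{Lattices and filtrations}\label{sublat}

This subsection belongs to classical algebra. Let $R=\R[[t]]$ and $\FF=\R((t))$, and let $V$ be a finite-dimensional vector space over $\FF$. A \emph{lattice} is the $R$-span of a basis of $V$. Its \emph{volume} is minus the $t$-adic order of the determinant of this basis, taken in fixed coordinates. If one lattice is strictly contained in another, it has smaller volume.

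A \emph{filtration} $\F$ is a decreasing family of subspaces $(\F^a)_{a\in\Z}$, equal to $V$ for small $a$ and to $\{0\}$ for large $a$. A basis $(v_j)$ \emph{splits} $\F$ with \emph{weights} $w_j\in\Z$ if each $\F^a$ is spanned by the $v_j$ with $w_j\geq a$. For a subspace $S$ and an $R$-submodule $\Lambda$ of $V$ we put
\[
\deg_\F S=\sum_{a\in\Z} a\dim\frac{S\cap\F^a}{S\cap\F^{a+1}},
\qquad
\F\Lambda=\sum_{a\in\Z} t^{-a}(\Lambda\cap\F^a).
\]
The map $\Lambda\mapsto\F\Lambda$ preserves inclusions and increasing unions. Because $R$ is principal, a lattice $\Lambda$ has a basis adapted to any given flag. In particular it has a basis $(v_j)$ splitting $\F$. Then $\F\Lambda$ is the lattice with basis $(t^{-w_j}v_j)$, and so
\begin{equation}\label{forvol}
\vol(\F\Lambda)=\vol(\Lambda)+\deg_\F V.
\end{equation}

\begin{lemma}\label{lemfix}
Let $\F_1,\F_2,\F_3$ be filtrations of $V$, and put $\deg S=\sum_{i=1}^3\deg_{\F_i}S$. Suppose that $\deg V=0$ and $\deg S\leq0$ for every subspace $S$. Then $\F_3\F_2\F_1\Lambda=\Lambda$ for some lattice $\Lambda$.
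\end{lemma}

\begin{proof}
Put $\Phi=\F_3\F_2\F_1$. By \eqref{forvol} it preserves the volume of lattices. Take any lattice $\Lambda_0$ and define $\Lambda_{k+1}=\Lambda_0+\Phi\Lambda_k$. These lattices increase, and their union $N$ satisfies $\Phi N\subseteq N$.

A countably generated torsion-free module over a complete discrete valuation ring is the direct sum of a divisible module and a free module \cite[Section 16]{Kap}. So $N$ contains a subspace $S$ such that $N/S$ is a lattice of $V/S$.

Let $\F$ be a filtration and $N'\supseteq S$ a submodule. Then $\F N'\supseteq S$, and $N'\cap(\F^a+S)=(N'\cap\F^a)+S$. Therefore $(\F N')/S$ is obtained from $N'/S$ by applying the image of $\F$ in $V/S$. The degree of $V/S$ for this image is $\deg_\F V-\deg_\F S$. Using \eqref{forvol} three times in $V/S$, we obtain
\[
\vol\big((\Phi N)/S\big)=\vol(N/S)-\deg S\geq\vol(N/S).
\]
Since $\Phi N\subseteq N$, it follows that $N=\Phi N=\bigcup_k\Phi\Lambda_k$.

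The module $\Lambda_0$ is finitely generated, so $\Lambda_0\subseteq\Phi\Lambda_k$ for some $k$. Then $\Lambda_k\subseteq\Lambda_{k+1}=\Phi\Lambda_k$. These lattices have the same volume, hence they are equal.
\end{proof}

The hypothesis of Lemma \ref{lemfix} will be checked by means of a generic flag. Fix a real matrix $g$ of order $n$ whose entries are algebraically independent over $\Q$. Let $E_k\subseteq\FF^n$ be the span of its first $k$ columns.

\begin{lemma}\label{lemgen}
Let $S\neq\{0\}$ be a subspace of $\FF^n$, and let $K$ be the set of $k$ such that $S\cap E_k\neq S\cap E_{k-1}$, where $E_0=\{0\}$. Then $(\M(S),K)$ is admissible.
\end{lemma}

\begin{proof}
The entries of $g$ and of a basis of $S$ generate a finitely generated field over $\Q$. If $g'$ is a complex matrix with algebraically independent entries, this field has an embedding into $\C$ sending $g$ to $g'$. An embedding preserves the ranks of matrices. So for the flag of $g'$ there is a complex subspace satisfying \eqref{foradm} for the pair $(\M(S),K)$. Such matrices $g'$ are dense in $GL_n(\C)$, the conditions \eqref{foradm} are closed in the subspace and the flag jointly, and the complex Grassmannian is compact. Hence a suitable subspace exists for every flag.
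\end{proof}

For $w\in\Z^n$ and $I\subseteq[n]$ we write $w(I)=\sum_{i\in I}w_i$.

\begin{proposition}\label{proplaurent}
Let $\beta,\gamma,\lambda\in\Z^n$, with $\gamma_1\leq\dots\leq\gamma_n$ and $\lambda_1\geq\dots\geq\lambda_n$. Suppose that $\lambda([n])=\beta([n])-\gamma([n])$ and that
\begin{equation}\label{foradd}
\lambda(K)\leq\max_{I\in\M}\beta(I)-\min_{J\in\M}\gamma(J)
\end{equation}
for all admissible pairs. Put $b_j=t^{-\beta_j}$, $c_j=t^{-\gamma_j}$ and $s_j=t^{-\lambda_j}$. Then there is a unitriangular matrix $L$ over $R$ such that $D_bLD_c^{-1}\in GL_n(R)\,D_s\,GL_n(R)$.
\end{proposition}

\begin{proof}
We define three filtrations of $V=\FF^n$. The canonical basis splits $\F_1$ with weights $\gamma_j$, and $\F_2$ with weights $-\beta_j$. The columns of $g$ split $\F_3$ with weights $\lambda_k$.

Let $S\neq\{0\}$ be a subspace. If the canonical basis splits a filtration $\F$ with weights $w$, then $\deg_\F S=\min_{I\in\M(S)}w(I)$. To see this, take a basis of $S$ splitting the induced filtration. The components of lowest weight of its vectors are linearly independent. So their exterior product is the component of lowest weight of the Pl\"ucker vector of $S$, and its weight is $\deg_\F S$. With $K$ as in Lemma \ref{lemgen}, we also have $\deg_{\F_3}S=\lambda(K)$. Hence
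\[
\deg S=\min_{J\in\M(S)}\gamma(J)-\max_{I\in\M(S)}\beta(I)+\lambda(K).
\]
By Lemma \ref{lemgen} and \eqref{foradd} this is at most $0$, and it is $0$ for $S=V$. Lemma \ref{lemfix} gives lattices $\Lambda$, $\Lambda'=\F_1\Lambda$ and $\Lambda''=\F_2\Lambda'$ with $\F_3\Lambda''=\Lambda$.

We write bases as the columns of matrices. The lattice $\Lambda$ has a lower triangular basis matrix $W_0$. Since $\gamma$ increases, it splits $\F_1$ with weights $\gamma_j$. So $W_1=W_0D_c$ is a lower triangular basis matrix of $\Lambda'$. Let $W_2$ be a basis matrix of $\Lambda'$ splitting $\F_2$, with column $j$ of weight $-\beta_j$. Then $W_2D_b^{-1}$ is a basis matrix of $\Lambda''$, and $G=W_2^{-1}W_1\in GL_n(R)$. The matrix
\[
(W_2D_b^{-1})^{-1}W_0=D_bGD_c^{-1}
\]
expresses a basis of $\Lambda$ in a basis of $\Lambda''$. As $\Lambda=\F_3\Lambda''$, the matrix $D_s$ does the same for other bases. Therefore
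\begin{equation}\label{forG}
D_bGD_c^{-1}\in GL_n(R)\,D_s\,GL_n(R).
\end{equation}

It remains to make $G$ triangular. Here we use that $\F_1$ and $\F_2$ are both split by the canonical basis. Let $\mathcal T$ be the linear space of matrices whose entry $(i,j)$ is zero whenever $\beta_i>\beta_j$. By the choice of its weights, $W_2\in\mathcal T$. Let $G_0\in GL_n(\R)$ be the constant term of $G$. The matrix $G_0^{-1}G$ is congruent to the identity modulo $t$, so its principal minors are non-zero. Thus $G_0^{-1}G=U'L'$, with $U'$ upper and $L'$ lower triangular. Then
\[
W_2G_0=\big(W_1(L')^{-1}\big)(U')^{-1}
\]
is an invertible lower triangular matrix times an invertible upper triangular matrix. So its leading principal minors are non-zero.

The product of the $n$ leading principal minors of $ZG_0$ is a polynomial in $Z\in\mathcal T$ with real coefficients. It does not vanish at $W_2$, so it does not vanish at some real matrix $Z\in\mathcal T$. This $Z$ is invertible, and all leading principal minors of $ZG$ are units of $R$. Hence $ZG=LU$, with $L$ unitriangular over $R$ and $U\in GL_n(R)$ upper triangular. Now
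\[
D_bLD_c^{-1}=(D_bZD_b^{-1})\,(D_bGD_c^{-1})\,(D_cU^{-1}D_c^{-1}).
\]
The first factor has entries in $R$ because $Z\in\mathcal T$, and the third because $\gamma$ increases. Their determinants are units, so the conclusion follows from \eqref{forG}.
\end{proof}

\subsection{Sufficiency of the inequalities}\label{subsuf}

We return to the nonstandard reals by the theorem of Cherlin and Dickmann \cite{CD}: the first-order theory of real closed fields with a distinguished proper convex subring is complete.

\begin{proof}[Proof of Theorem \ref{thetri}.\ref{t1}, sufficiency of \Hw]
By \eqref{forminor} we must show that for all $b,c,s$ as in the theorem which satisfy \Hw, there is a unitriangular $L$ over $\OO$ with
\begin{equation}\label{forsent}
\delta_r(D_bLD_c^{-1})\asymp s_1\cdots s_r\qquad(1\leq r\leq n).
\end{equation}
Since $n$ is standard, this is a standard first-order sentence about an ordered field with a subring.

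We verify it in the real closed field of formal Puiseux series over $\R$, with the convex subring of series of non-negative order. Both \Hw\ and \eqref{forsent} are unchanged if the components of $b,c,s$ are multiplied by positive units. So we may assume that these components are powers of $t$. Renaming a root of $t$ as $t$, we may assume that the exponents are integers. Then \Hw\ is the hypothesis of Proposition \ref{proplaurent}. Its conclusion implies \eqref{forsent}, because multiplication by $GL_n(R)$ preserves the least $t$-adic order of the $r\times r$ minors.

By completeness the sentence follows from the axioms of the theory. The structure $(\R,\OO)$ satisfies these axioms, so it satisfies the sentence.
\end{proof}

\subsection{Strict inequalities}\label{substrict}

The second part of Theorem \ref{thetri} follows from the first by a small change of $b$ and $c$ which preserves the ratios $b_j/c_j$.

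\begin{proof}[Proof of Theorem \ref{thetri}.\ref{t2}]
Let $\rho_j$ be the number of $\asymp$-classes among $c_1,\dots,c_j$. Then $\rho_i<\rho_j$ if and only if $c_i\prec c_j$. For positive $\theta\succ1$ put
\[
b^\theta_j=\theta^{-\rho_j}b_j,\qquad c^\theta_j=\theta^{-\rho_j}c_j.
\]
Consider all ratios $b_I/b_J$ and $c_I/c_J$, and all ratios of the right-hand side to the left-hand side in \eqref{forH}. Call $\theta\succ1$ \emph{small} if $\theta^{n^2}\prec q$ for each of these ratios $q$ with $q\succ1$. Small $\theta$ exist, since a standard root of a number $\succ1$ is again $\succ1$. For small $\theta$ the components of $c^\theta$ are ordered by $\preceq$ exactly as those of $c$.

We claim that for small $\theta$
\begin{equation}\label{forclaim}
(b,c,s)\text{ satisfies \Hs}\iff(b^\theta,c^\theta,s)\text{ satisfies \Hw}.
\end{equation}
Condition \eqref{fordet} is the same for both triples. Let $(\M,K)$ be admissible. By the greedy algorithm, the bases of minimal weight of a matroid depend only on the ordering of the weights. So the bases minimizing $c_J$ up to $\asymp$ are those minimizing $\rho(J)$, and also those minimizing $c^\theta_J$ up to $\asymp$. Let $m_0=\min_{J\in\M}\rho(J)$. Let $m_1$ be the least value of $\rho(I)$ over the bases maximizing $b_I$ up to $\asymp$. Since $\theta$ is small,
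\[
\frac{\max_{I\in\M}b^\theta_I}{\min_{J\in\M}c^\theta_J}\asymp
\theta^{-(m_1-m_0)}\,\frac{\max_{I\in\M}b_I}{\min_{J\in\M}c_J}.
\]
Here $0\leq m_1-m_0\leq n^2$, and $m_1=m_0$ exactly when one base attains both extrema up to $\asymp$. In that case inequality \eqref{forH} is unchanged. Otherwise the new inequality is equivalent to the strict form of the old one, again because $\theta$ is small. This proves \eqref{forclaim}.

For unitriangular matrices $L=(l_{ij})$ and $L'=(l'_{ij})$ we have
\begin{equation}\label{forconj}
D_bLD_c^{-1}=D_{b^\theta}L'D_{c^\theta}^{-1}\iff l'_{ij}=\theta^{\rho_i-\rho_j}l_{ij}\ \text{ for all }i,j.
\end{equation}
Suppose that $L\equiv\Id$ and $\sigma(D_bLD_c^{-1})\asymp s$. Choose a small $\theta$ such that also $\theta^nl_{ij}\in\OO$ for all $i>j$. Then $L'$ has entries in $\OO$. By Part \ref{t1} and \eqref{forclaim}, the triple $(b,c,s)$ satisfies \Hs.

Conversely, assume \Hs\ and take a small $\theta$. By \eqref{forclaim} and Part \ref{t1} there is a unitriangular $L'$ over $\OO$ with $\sigma(D_{b^\theta}L'D_{c^\theta}^{-1})\asymp s$. Define $L$ by \eqref{forconj}. It has entries in $\OO$, and $l_{ij}\in\m$ when $\rho_i\neq\rho_j$. Let $L_0$ be the block diagonal matrix obtained by replacing the latter entries by zero. Then $LL_0^{-1}$ is unitriangular and $LL_0^{-1}\equiv\Id$. Within each block the $c_j$ are $\asymp$ to each other, so $D_cL_0^{-1}D_c^{-1}\in GL_n(\OO)$. By \eqref{forinv} we have $\sigma(D_bLL_0^{-1}D_c^{-1})\asymp s$.
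\end{proof}

\section{Proof of the Main Theorem}\label{secproof}

For the last part of the Main Theorem we need the geometric meaning of compatibility. Let $\kappa=\pounds/\oslash$ be the residue field, and $\kappa^X$ the span in $\kappa^n$ of the $e_i$ with $i\in X$. Let $\Pi_u$ be the permutation matrix with $\Pi_ue_j=e_{u(j)}$.

\begin{lemma}\label{lemcomp}
A permutation $u$ is compatible if and only if there are invertible upper triangular matrices $Z_1,Z_2$ over $\kappa$ such that $Z_1\Pi_uZ_2\,\kappa^Y=\kappa^X$.
\end{lemma}

\begin{proof}
Let $\ell(v)$ be the index of the last non-zero coordinate of a vector $v\neq0$, and $\ell(S)$ the set of values of $\ell$ on a subspace $S$. The images of $\kappa^Y$ under invertible upper triangular matrices are exactly the subspaces with $\ell(S)=Y$. So $Z_1,Z_2$ exist if and only if some subspace $S$ satisfies $\ell(S)=Y$ and $\ell(\Pi_uS)=X$.

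Let $S$ be such a subspace. Any two flags of $S$ have a common adapted basis. So $S$ has a basis $(v_y)_{y\in Y}$ such that $\ell(v_y)=y$ and the numbers $\ell(\Pi_uv_y)$ are distinct. The formula $u(\varphi(y))=\ell(\Pi_uv_y)$ defines a bijection $\varphi:Y\to u^{-1}(X)$. The coordinates of $v_y$ with indices $y$ and $\varphi(y)$ are both non-zero. Hence $\varphi(y)\leq y$ and $u(y)\leq u(\varphi(y))$.

Conversely, given $\varphi$, put $v_y=e_y+e_{\varphi(y)}$. Then $\ell(v_y)=y$ and $\ell(\Pi_uv_y)=u(\varphi(y))$, so the span of these vectors is a suitable subspace.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\ref{p1}. This follows from Lemma \ref{lemreal} and Proposition \ref{propred}.

\ref{p2}. The same two results give a lower triangular matrix $T$ which satisfies \eqref{fortri} and $\sigma(T)\asymp s$. By Lemma \ref{lemsize} the matrix $D_{b\circ\pi}^{-1}TD_c$ has entries in $\OO$ and units on the diagonal. So $T=D_{b\circ\pi}LD_c^{-1}D$, where $L$ is unitriangular over $\OO$ and $D\in GL_n(\OO)$ is diagonal. Now \Hw\ follows from \eqref{forinv} and Theorem \ref{thetri}.\ref{t1}.

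\ref{p3} and \ref{p4}. Let $L\equiv\Id$ be unitriangular. Choose $d_j>0$ with $d_jC_j=B_{\pi(j)}$. By Lemma \ref{lemsize} the diagonal matrix $D$ with entries $d_jc_j/b_{\pi(j)}$ belongs to $GL_n(\OO)$. The matrix $T=D_{b\circ\pi}LD_c^{-1}D$ has diagonal entries $d_j$, and for $i>j$
\[
t_{ij}C_j\subseteq\frac{b_{\pi(i)}}{c_j}\,\m\cdot c_j\OO=b_{\pi(i)}\m\subseteq B_{\pi(i)}.
\]
By Proposition \ref{propred} we have $\Pi_\pi TC=B$. So $(B,C,\sigma(T))$ is realizable, and $\sigma(T)\asymp\sigma(D_{b\circ\pi}LD_c^{-1})$. Part \ref{p4} follows by taking the matrix $L$ of Theorem \ref{thetri}.\ref{t2}.

For Part \ref{p3}, let $L'$ be given by Theorem \ref{thetri}.\ref{t1}. Put $\theta=\eta^{1/n}\notin\OO$, and let $\Theta$ be diagonal with entries $\theta,\theta^2,\dots,\theta^n$. Then $L=\Theta^{-1}L'\Theta\equiv\Id$, and
\[
D_{b\circ\pi}LD_c^{-1}=\Theta^{-1}\big(D_{b\circ\pi}L'D_c^{-1}\big)\Theta .
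\]
Conjugation by $\Theta$ changes each singular value by a factor between $\theta^{1-n}$ and $\theta^{n-1}$. Every positive unit of $\OO$ lies strictly between $1/\theta$ and $\theta$. So the matrix $T$ constructed from $L$ satisfies $1/\eta<\sigma_k(T)/s_k<\eta$.

\ref{p5}. Write $P=D_bGD_c^{-1}$, and denote reduction modulo $\oslash$ by a bar. The set $D_b^{-1}B$ consists of the limited vectors $x$ with $\bar x\in\kappa^X$, and $D_c^{-1}C$ of those with $\bar x\in\kappa^Y$. If $PC=B$, then $G$ and $G^{-1}$ are limited by Lemma \ref{lemsize}. Therefore
\begin{equation}\label{forres}
PC=B\iff G\in GL_n(\pounds)\ \text{ and }\ \bar G\kappa^Y=\kappa^X.
\end{equation}

Let $G\in GL_n(\pounds)$. Lifting the Bruhat decomposition of $\bar G$, we obtain $G=Z_1\Pi_uG'Z_2$, with $Z_1,Z_2\in GL_n(\pounds)$ upper triangular and $G'\equiv\Id$. Elimination without pivoting gives $G'=LU$, where $L\equiv\Id$ is unitriangular and $U\equiv\Id$ is upper triangular. Absorbing $U$ into $Z_2$, we have
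\begin{equation}\label{forbruhat}
G=Z_1\Pi_uLZ_2,\qquad L\equiv\Id.
\end{equation}
The components of $b$ and of $c$ increase with respect to $\preceq$. So $D_bZ_1D_b^{-1}$ and $D_cZ_2D_c^{-1}$ belong to $GL_n(\pounds)$. Also $D_b\Pi_u=\Pi_uD_{b\circ u}$. Thus every matrix of the form \eqref{forbruhat} satisfies
\begin{equation}\label{forfinal}
\sigma(D_bGD_c^{-1})\asymp\sigma(D_{b\circ u}LD_c^{-1}),\qquad \bar G=\bar Z_1\Pi_u\bar Z_2.
\end{equation}

Suppose that $(B,C,s)$ is realizable, and take $P$ from Lemma \ref{lemreal}. By \eqref{forres}, \eqref{forfinal} and Lemma \ref{lemcomp}, the permutation $u$ in \eqref{forbruhat} is compatible. By \eqref{forfinal} and Theorem \ref{thetri}.\ref{t2}, the triple $(b\circ u,c,s)$ satisfies \Hs.

Conversely, let $u$ be compatible and let $(b\circ u,c,s)$ satisfy \Hs. Take $L$ from Theorem \ref{thetri}.\ref{t2}, and let $Z_1,Z_2$ be upper triangular lifts of the matrices of Lemma \ref{lemcomp}. Define $G$ by \eqref{forbruhat}. Then $P=D_bGD_c^{-1}$ satisfies $PC=B$ by \eqref{forres}, and $\sigma(P)\asymp s$ by \eqref{forfinal}. By Lemma \ref{lemreal} the triple $(B,C,s)$ is realizable.
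\end{proof}

\section{On convexity}\label{secconv}

Let $\OO=\pounds$. If only one type occurs, \eqref{forres} imposes no condition on $\bar G$. Then every matrix $L$ of Theorem \ref{thetri}.\ref{t1} may be used, and we recover the known fact that realizability is equivalent to Horn's inequalities. In particular the geometric mean of two possible sequences of singular values is again possible.

With two types, Part \ref{p5} of the Main Theorem describes a union of regions, one for each compatible permutation. The following example shows that a union cannot be avoided.

\begin{theorem}\label{theconv}
Let $\omega>0$ be unlimited, and put
\[
B=(\oslash,\ \omega^3\pounds,\ \omega^6\oslash,\ \omega^7\pounds),\qquad
C=(\oslash,\ \omega\pounds,\ \omega^3\oslash,\ \omega^5\pounds).
\]
For standard $\tau\in[0,1]$ let $s(\tau)=(\omega^7,\omega^{2+\tau},\omega^{1-2\tau},\omega^{-3+\tau})$. Then $(B,C,s(\tau))$ is realizable if and only if $\tau=0$ or $\tau=1$.
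\end{theorem}

\begin{proof}
Substitution shows that the matrices
\[
P_0=\begin{pmatrix}
0&0&\omega^{-3}&0\\
0&\omega^2&0&0\\
\omega^6&0&0&0\\
\omega^7&0&0&\omega^2
\end{pmatrix},\qquad
P_1=\begin{pmatrix}
1&0&0&0\\
0&0&0&\omega^{-2}\\
0&0&\omega^3&0\\
\omega^7&\omega^6&0&0
\end{pmatrix}
\]
both map $C$ onto $B$. Up to permutations of rows and columns, each consists of two blocks of order one and a block of order two with largest entry $\omega^7$. The determinant of the last block is $\omega^8$ for $P_0$ and $\omega^6$ for $P_1$. Hence $\sigma(P_0)\asymp s(0)$ and $\sigma(P_1)\asymp s(1)$, and Lemma \ref{lemreal} applies.

Now let $0<\tau<1$ and $s=s(\tau)$. We have $b=(1,\omega^3,\omega^6,\omega^7)$, $c=(1,\omega,\omega^3,\omega^5)$ and $X=Y=\{2,4\}$. Suppose that $(b\circ u,c,s)$ satisfies \Hs. The first inequality of \eqref{forweyl}, for $J=[4]$, is $s_1\preceq\omega^7$, and it is not strict. So $b_{u(j)}/c_j\asymp\omega^7$ for some $j$, which forces $u(1)=4$.

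Let $j$ be the index with $u(j)=1$. By \eqref{forlid} we have $\omega^{-3+\tau}=s_4\preceq1/c_j$, so $j=2$. Formula \eqref{forlid} with $J=\{1,3\}$ gives $b_{u(3)}/\omega^3\preceq\omega^{2+\tau}$, so $u(3)\neq3$. Thus $u(3)=2$ and $u(4)=3$.

It follows that $u^{-1}(X)=\{1,3\}$. A bijection $\varphi$ as in Definition \ref{defcomp} must have $\varphi(2)=1$ and $\varphi(4)=3$. But $u(3)<u(4)$, so $u$ is not compatible. By Theorem \ref{main}.\ref{p5} the triple is not realizable.
\end{proof}

Consider conditions of the form $s_1^{a_1}\cdots s_n^{a_n}\in A$, with real exponents and a neutrix $A$. They include all weak and strict multiplicative inequalities between orders of magnitude. If such a condition holds for $s(0)$ and $s(1)$, it holds for $s(1/2)$, because $A$ is convex. So no family of such conditions characterizes the possible singular values for the neutrices of Theorem \ref{theconv}. On the other hand, $s(1/2)$ satisfies \Hw\ for the matching, and by Theorem \ref{main}.\ref{p3} it is approximated by possible singular values within every unlimited factor.

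\begin{thebibliography}{99}

\bibitem{AW} G. D. Appleby, T. Whitehead, Matrix pairs over valuation rings and $\R$-valued Littlewood--Richardson fillings, arXiv:0910.4441.

\bibitem{Berg} I. van den Berg, A decomposition theorem for neutrices, Ann. Pure Appl. Logic 161 (2010), 851--865.

\bibitem{CRV} X. Caruso, D. Roe, T. Vaccon, $p$-adic stability in linear algebra, arXiv:1506.05644.

\bibitem{CD} G. Cherlin, M. A. Dickmann, Real closed rings II. Model theory, Ann. Pure Appl. Logic 25 (1983), 213--231.

\bibitem{DB} B. Dinis, I. van den Berg, \emph{Neutrices and External Numbers: A Flexible Number System}, CRC Press, 2019.

\bibitem{FR} J.-M. Fontaine, M. Rapoport, Existence de filtrations admissibles sur des isocristaux, arXiv:math/0204293.

\bibitem{FS} L. Fuchs, L. Salce, \emph{Modules over Non-Noetherian Domains}, Amer. Math. Soc., 2001.

\bibitem{Fulton} W. Fulton, Eigenvalues, invariant factors, highest weights, and Schubert calculus, Bull. Amer. Math. Soc. 37 (2000), 209--249.

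\bibitem{Jus} J. Justino, I. van den Berg, Cramer's rule applied to flexible systems of linear equations, Electron. J. Linear Algebra 24 (2012), 126--152.

\bibitem{KR} V. Kanovei, M. Reeken, \emph{Nonstandard Analysis, Axiomatically}, Springer, 2004.

\bibitem{Kap} I. Kaplansky, \emph{Infinite Abelian Groups}, revised edition, University of Michigan Press, 1969.

\bibitem{KLM} M. Kapovich, B. Leeb, J. J. Millson, Polygons in buildings and their refined side lengths, Geom. Funct. Anal. 19 (2009), 1081--1100.

\bibitem{Kly1} A. A. Klyachko, Stable bundles, representation theory and Hermitian operators, Selecta Math. 4 (1998), 419--445.

\bibitem{Kly2} A. A. Klyachko, Random walks on symmetric spaces and inequalities for matrix spectra, Linear Algebra Appl. 319 (2000), 37--59.

\bibitem{KT} A. Knutson, T. Tao, The honeycomb model of $GL_n(\C)$ tensor products I: proof of the saturation conjecture, J. Amer. Math. Soc. 12 (1999), 1055--1090.

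\bibitem{KRV} M. S. Kushwaha, K. N. Raghavan, S. Viswanath, The saturation problem for refined Littlewood--Richardson coefficients, arXiv:2204.03399.

\bibitem{Laf} G. Laffaille, Groupes $p$-divisibles et modules filtr\'es: le cas peu ramifi\'e, Bull. Soc. Math. France 108 (1980), 187--206.

\bibitem{TB} N. V. Tran, I. van den Berg, Gaussian elimination for flexible systems of linear equations, arXiv preprint, February 2023.

\bibitem{TJB} N. V. Tran, J. Justino, I. van den Berg, The explicit formula for Gauss--Jordan elimination and error analysis, arXiv:2005.10647.

\end{thebibliography}

\end{document}
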